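\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\title{A Short Proof of the Regret Bounds for Submodular Bandits with Delayed Composite Anonymous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits stochastic submodular bandits with delayed composite anonymous feedback. Pedramfar and Aggarwal proved that an explore-then-commit greedy algorithm has $(1-1/e)$-regret $\tilde O(T^{2/3}+T^{1/3}\nu)$ in three delay models, where $T$ is the horizon and $\nu$ measures the delay. Their proof separates the reward noise from the reward displaced by delay, and controls the latter with a different lemma for each model. We give a proof that does not make this separation. The feedback received during a block of rounds is itself a sum of adapted $[0,1]$-valued variables, and delay shifts the sum of their conditional means by at most $\nu$. One elementary exponential moment then handles all three models. For action-dependent delays drawn independently of the past, it also improves the bound by a factor $nk$, where $n$ is the number of base arms and $k$ is the cardinality constraint.
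\end{abstract}

\noindent\textbf{\textit{Impact Statement}}---In advertising and similar applications, the effect of a decision arrives gradually and is mixed with the effects of other decisions. The analysis given here reduces the guarantee for a new delay model to a single check on the conditional tails of the delay.

\section{Introduction}

Choosing seed users in a network, or products to advertise, amounts to choosing $k$ of $n$ items whose joint value has diminishing returns. When this value must be learned from noisy rewards, the problem is a stochastic submodular bandit. The feedback is called \emph{delayed, composite and anonymous} if each reward is spread over later rounds and the agent sees only the total that arrives in each round.

Pedramfar and Aggarwal \cite{PA} analyzed the Explore-Then-Commit-Greedy (ETCG) algorithm of Nie et al.\ \cite{Nie22} under such feedback. Their main result \cite[Theorems 2--4]{PA} consists of three bounds on the expected $(1-1/e)$-regret:
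\begin{align}
&O\big(kn^{1/3}T^{2/3}\sqrt{\log T}+kn^{2/3}T^{1/3}\nu\big)&&\text{for bounded adversarial delay,}\label{eq:adv}\\
&O\big(kn^{1/3}T^{2/3}\log T+kn^{2/3}T^{1/3}\nu\big)&&\text{for independent delay,}\label{eq:ind}\\
&O\big(k^2n^{4/3}T^{2/3}\log T+k^2n^{5/3}T^{1/3}\nu\big)&&\text{for conditionally independent delay.}\label{eq:cond}
\end{align}

ETCG estimates the value of a set by playing it for a block of $m$ rounds. The proof in \cite{PA} compares the feedback \emph{received} in a block with the reward \emph{generated} there, and then compares the generated reward with its mean. This calls for two good events. One is handled by Hoeffding's inequality. The other bounds the reward that actually crosses the ends of the blocks, and is analyzed three times \cite[Lemmas 5--7]{PA}: by counting, by Bernstein's inequality over the whole past, and by Bernstein's inequality block by block. The last of these loses a factor $nk$.

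The intermediate comparison can be skipped. Sort the feedback received in a block by the round in which it originated. Each round contributes a number in $[0,1]$ that is determined at the end of that round, however late it is delivered. The total therefore concentrates around the sum of its conditional means, whatever the delay process is. The delay model is needed only to locate that sum, which is a first-moment calculation.

The contributions of this paper are as follows.

\noindent{\bf 1.} We prove one regret bound for an arbitrary delay process (Theorem~\ref{T:general}). The proof is self-contained. Its probabilistic tools are Jensen's inequality and the estimate $e^x\le 1+x+x^2$ for $|x|\le1$.

\noindent{\bf 2.} We deduce in one line that the smallest of the three bounds, \eqref{eq:adv}, holds in all three models when stochastic delays are drawn independently of the past (Theorem~\ref{T:main}).

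\noindent{\bf 3.} The same general bound gives \eqref{eq:ind} and \eqref{eq:cond} under the weaker independence hypotheses used by the proofs in \cite{PA} (Theorem~\ref{T:weak}). We also recover their extension to robust offline algorithms (Theorem~\ref{T:robust}).

The ingredients have precedents. Pike-Burke et al.\ \cite{PB} observed that delay biases a block sum by at most the mean delay. The exponential moment is a standard one, in the style of Freedman \cite{Fr}, and the greedy step is that of \cite{NWF,Nie22}. Appendix~\ref{A:related} discusses these and other related works.

\section{Problem Statement}\label{S:problem}

Let $\Omega$ be a set of $n$ base arms, and let $1\le k\le n\le T$ with $T\ge2$. The function $f:2^\Omega\to[0,1]$ is monotone and submodular: the gain $f(S\cup\{a\})-f(S)$ is nonnegative and does not increase when $S$ grows. An action is a set of at most $k$ arms, and $S^*$ is an action maximizing $f$.

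In round $t$ the agent plays an action $S_t$. The environment generates a reward $F_t\in[0,1]$ and a probability distribution $\Delta_t$ on the nonnegative integers. The agent observes only
\[
X_t=\sum_{s=1}^t F_s\,\Delta_s(t-s).
\]
Let $\cH_t$ be the $\sigma$-field generated by the rewards and delays of the first $t$ rounds and by any internal randomness of the agent. Thus $S_t$ is $\cH_{t-1}$-measurable. Write $\E_{t}=\E(\,\cdot\mid\cH_{t})$. The rewards are stochastic with mean $f$, that is, $\E_{t-1}F_t=f(S_t)$. The reward and the delay of one round may depend on each other arbitrarily. For $0<\alpha\le1$ the $\alpha$-regret is
\[
\R_\alpha=\sum_{t=1}^T\big(\alpha f(S^*)-f(S_t)\big)\le T,
\]
and we write $\R=\R_{1-1/e}$.

For a distribution $\tau$ on the nonnegative integers, let $\tau(>x)$ be its mass above $x$. Following \cite{PA}, the delay is measured by such a distribution, called an \emph{upper tail bound}, and by its mean
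\[
\nu=\sum_{x\ge0}\tau(>x).
\]
The tightness assumption of \cite{PA} serves only to ensure that an upper tail bound exists. Each of the three models below satisfies
\begin{equation}\label{eq:tail}
\E_{t-1}\Delta_t(>x)\le\tau(>x)\qquad\text{for all }t\ge1,\ x\ge0.
\end{equation}

\subsection{Unbounded Stochastic Independent Delay}
Here $\Delta_t$ is drawn independently of the past $\cH_{t-1}$, from a law that may vary with $t$, and $\E\Delta_t(>x)\le\tau(>x)$. This gives \eqref{eq:tail} directly.

\subsection{Unbounded Stochastic Conditionally Independent Delay}
Here $\Delta_t=\Delta_{t,S_t}$, where each $\Delta_{t,S}$ is drawn independently of the past and satisfies $\E\Delta_{t,S}(>x)\le\tau(>x)$. Since the past determines $S_t$, condition \eqref{eq:tail} holds again.

\subsection{Bounded Adversarial Delay}
Here an adversary who knows the history chooses $\Delta_t$, subject to $\Delta_t(>d)=0$. Then \eqref{eq:tail} holds with $\tau$ the point mass at $d$, so $\nu=d$.

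\begin{remark}\label{R:ind}
In \cite{PA}, independence is phrased as a property of the delay sequence alone. Theorem~\ref{T:weak} covers this reading. The definitions there ask for \emph{pairwise} independence, while the proofs apply Bernstein's inequality and so use mutual independence. For \eqref{eq:cond} we need neither. For \eqref{eq:ind} we assume mutual independence, since Example~\ref{X:pair} shows that pairwise independence does not give \eqref{eq:ind} with an absolute constant.
\end{remark}

\section{Regret Analysis with Delayed Feedback}

ETCG starts from $S^{(0)}=\emptyset$. In phase $i=1,\dots,k$, it plays $S^{(i-1)}\cup\{a\}$ for $m$ consecutive rounds for each $a\notin S^{(i-1)}$, and lets $S^{(i)}$ be the candidate with the largest average observation. After phase $k$ it plays $S^{(k)}$ until the horizon. It thus explores for at most $N=nk$ blocks of length $m$.

The delay enters the analysis only through
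\begin{equation}\label{eq:V}
b_t=\sum_{s=1}^t\E_{s-1}\Delta_s(>t-s),\qquad V=\max\{b_{jm}:0\le j\le N,\ jm\le T\}.
\end{equation}
The $s$-th term of $b_t$ is the fraction of the reward of round $s$ that is expected, at the time of play, to arrive after round $t$. Throughout, $L=\log(2N)$. Note that $L=O(\log T)$.

\begin{theorem}\label{T:general}
For every delay process and every integer $m\ge1$, ETCG satisfies
\[
\E\R\le mnk+4kT\sqrt{\frac Lm}+\frac{4kT}{m}\,\E V.
\]
In particular, for $m=\lceil(T/n)^{2/3}\rceil$,
\begin{equation}\label{eq:master}
\E\R\le\big(2+4\sqrt L\big)\,kn^{1/3}T^{2/3}+4kn^{2/3}T^{1/3}\,\E V.
\end{equation}
\end{theorem}

The complete proof is in Appendix~\ref{A:lemmas}. The main result follows at once.

\begin{theorem}[All Three Delay Models]\label{T:main}
Let $m=\lceil(T/n)^{2/3}\rceil$. Under \eqref{eq:tail}, and hence in each model of Section~\ref{S:problem},
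\[
\E\R\le\big(2+4\sqrt{\log(2nk)}\big)\,kn^{1/3}T^{2/3}+4kn^{2/3}T^{1/3}\nu.
\]
In particular, \eqref{eq:adv}, \eqref{eq:ind} and \eqref{eq:cond} hold.
\end{theorem}
\begin{proof}
By \eqref{eq:tail}, $b_t\le\sum_{s\le t}\tau(>t-s)\le\nu$ for every $t$. So $V\le\nu$ in \eqref{eq:master}.
\end{proof}

For the reading in Remark~\ref{R:ind}, we replace \eqref{eq:tail} by its unconditional form
\begin{equation}\label{eq:weak}
\E\Delta_t(>x)\le\tau(>x)\qquad\text{for all }t\ge1,\ x\ge0.
\end{equation}
Both stochastic analyses in \cite[Lemmas 6 and 7]{PA} start from this inequality. In the action-dependent model it concerns the delay $\Delta_{t,S_t}$ actually incurred. It follows from the tail bounds for fixed $S$ whenever each $\Delta_{t,S}$ is independent of $S_t$.

\begin{theorem}[Weaker Forms of Independence]\label{T:weak}
Let $m=\lceil(T/n)^{2/3}\rceil$ and assume \eqref{eq:weak}. Then \eqref{eq:cond} holds. If $\Delta_1,\Delta_2,\dots$ are also mutually independent, then \eqref{eq:ind} holds, even when the delays depend on earlier rewards.
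\end{theorem}
\begin{proof}
Lemma~\ref{L:weak} in Appendix~\ref{A:weak} gives $\E V\le nk\nu$ in the first case and $\E V\le4\nu+6L$ in the second. Substitute these in \eqref{eq:master} and use $n^{2/3}T^{1/3}\le n^{1/3}T^{2/3}$.
\end{proof}

\section{Beyond Monotone Submodular Bandits}

Now let the actions form any family of subsets of $\Omega$, and let $f$ belong to a known class of $[0,1]$-valued functions. An offline algorithm $\mathcal A$ is \emph{$(\alpha,\delta)$-robust} \cite{Nie23,PA} if, for every $\eta>0$ and every value oracle $\hat f$ with $|\hat f-f|<\eta$ on all actions, its output has value at least $\alpha f(S^*)-\delta\eta$.

Suppose $\mathcal A$ makes at most $N\le T$ queries, and define $V$ and $L$ with this $N$. The C-ETC algorithm of \cite{Nie23} answers a query by playing the set for $m$ rounds and returning the average observation. A repeated query is answered from memory, so that the answers form an oracle. Afterwards C-ETC plays the output of $\mathcal A$. The next theorem recovers \cite[Theorems 5--7]{PA}.

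\begin{theorem}\label{T:robust}
Let $m=\lceil(\delta T/N)^{2/3}\rceil$. Under \eqref{eq:tail}, or under \eqref{eq:weak} with mutually independent delays,
\[
\E\R_\alpha\le N+O\big(N^{1/3}\delta^{2/3}T^{2/3}\log T+N^{2/3}\delta^{1/3}T^{1/3}\nu\big).
\]
Under \eqref{eq:weak} alone, the same holds with $N\nu$ in place of $\nu$. For delay bounded by $d=\nu$, it holds with $\sqrt{\log T}$ in place of $\log T$.
\end{theorem}

The term $N$ comes from rounding $m$ up and is omitted in \cite{PA}. The next term absorbs it when $N\le\delta T$. This condition is automatic for $\delta\ge1$, and it follows from the hypothesis on $T$ in \cite{Nie23}.

\begin{proof}
We have $mN\le N+N^{1/3}(\delta T)^{2/3}$, so we may assume $mN\le T$. Let $\varepsilon$ be as in Lemma~\ref{L:block} of Appendix~\ref{A:lemmas}. Extend the answers to an oracle by setting $\hat f=f$ on the sets not queried. Robustness for every $\eta>\varepsilon$ gives $\R_\alpha\le mN+\delta T\varepsilon$. By Lemma~\ref{L:block} with $\lambda=m^{-1/2}$,
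\[
\E\R_\alpha\le mN+(1+L)\frac{\delta T}{\sqrt m}+\frac{2\delta T}{m}\,\E V.
\]
In the three cases, $\E V$ is at most $\nu$, $4\nu+6L$ and $N\nu$ respectively. The bounds follow from $L/m\le L/\sqrt m$, $\ \delta T/\sqrt m\le N^{1/3}(\delta T)^{2/3}$ and $\delta T/m\le N^{2/3}(\delta T)^{1/3}$.

For bounded delay, take $\lambda=\sqrt{L/m}$ instead if $L\le m$. If $L>m$, note that at most $m+d$ rounds contribute to a block, so $\varepsilon\le1+d/m\le\sqrt{L/m}+d/m$.
\end{proof}

\section{Conclusion}

Once feedback is indexed by its round of origin, one concentration step covers the randomness of both the rewards and the delays. The three delay models then differ only in the reason why \eqref{eq:tail} holds. We have not addressed whether the resulting dependence on $\nu$ is optimal.

\appendices

\section{Other Related Works}\label{A:related}

\subsection{Combinatorial Submodular Bandits}
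The greedy guarantee is due to Nemhauser, Wolsey and Fisher \cite{NWF}. Its stability under additive errors, which we reprove in Lemma~\ref{L:greedy}, is from \cite{Nie22}, and \cite{Nie23} turned it into a general reduction. The three delay models and the upper tail bound are from \cite{PA}, which contains the only earlier proof of \eqref{eq:adv}--\eqref{eq:cond} known to us.

\subsection{Bandits With Delayed Rewards}
Composite anonymous feedback was studied for adversarial rewards in \cite{CB} and for stochastic rewards in \cite{GA,WWH}. Like \cite{PA}, the last two papers write a block sum as the generated reward plus boundary terms. The closest earlier idea to ours is the bias bound of \cite[Section 4.1]{PB} for i.i.d.\ delays. The confidence bounds there combine the inequalities of Freedman and Azuma--Hoeffding with optional skipping. More recently, Han \cite{Han} used a compensator argument for the reports arriving in a window, in a model where each report carries the label of its arm.

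Lemma~\ref{L:max} below is not new. It combines the usual supermartingale behind Freedman-type inequalities \cite{Fr,Bey} with the usual bound on an expected maximum \cite[Section 2.5]{BLM}. Our contribution is to apply it to the undivided block sum, which removes the case analysis of \cite{PA}.

\section{Lemmas Used in the Proofs}\label{A:lemmas}

\begin{lemma}\label{L:max}
For $j=1,\dots,N$, let $(Z_{j,s})_{s\ge1}$ be a finite sequence of $[0,1]$-valued random variables adapted to a filtration $(\mathcal G_s)$. Put $Y_j=\sum_sZ_{j,s}$ and $M_j=\sum_s\E(Z_{j,s}\mid\mathcal G_{s-1})$. For $0<\lambda\le1$, the variable
\[
W=\max_j\big(|Y_j-M_j|-\lambda M_j\big)
\]
satisfies $\E W\le L/\lambda$.
\end{lemma}
\begin{proof}
Let $\theta=\pm\lambda$. For $z\in[0,1]$ we have $e^{\theta z}\le1+\theta z+\lambda^2z^2\le1+(\theta+\lambda^2)z$. Hence
\[
\E\big(e^{\theta Z_{j,s}}\mid\mathcal G_{s-1}\big)\le\exp\big((\theta+\lambda^2)\,\E(Z_{j,s}\mid\mathcal G_{s-1})\big).
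\]
Conditioning successively, from the last $s$ to the first, gives $\E\exp\big(\theta(Y_j-M_j)-\lambda^2M_j\big)\le1$. The largest of these $2N$ exponentials is $e^{\lambda W}$. By Jensen's inequality, $e^{\lambda\E W}\le\E e^{\lambda W}\le2N$.
\end{proof}

\begin{lemma}\label{L:block}
Let $mN\le T$. For $j=1,\dots,N$, suppose the agent plays one action $A_j$, possibly chosen adaptively, in all rounds $(j-1)m<t\le jm$. Let $Y_j$ be the sum of the observations in these rounds, and let $\varepsilon=\max_j|Y_j/m-f(A_j)|$. Then, for $0<\lambda\le1$,
\[
\E\varepsilon\le\lambda+\frac{L}{\lambda m}+\frac{2\,\E V}{m}.
\]
\end{lemma}
\begin{proof}
Fix $j$, and put $u=(j-1)m$ and $v=jm$. Round $s\le v$ contributes
\[
Z_{j,s}=F_s\,\Delta_s(\{x:u<s+x\le v\})\in[0,1]
\]
to $Y_j$, and this variable is $\cH_s$-measurable. If $s\le u$, then $Z_{j,s}\le\Delta_s(>u-s)$. If $s>u$, then $Z_{j,s}=F_s-F_s\Delta_s(>v-s)$. Therefore
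\begin{align*}
0\le\E_{s-1}Z_{j,s}&\le\E_{s-1}\Delta_s(>u-s)&&(s\le u),\\
0\le f(A_j)-\E_{s-1}Z_{j,s}&\le\E_{s-1}\Delta_s(>v-s)&&(u<s\le v).
\end{align*}
Summing over $s$, we find that $M_j=\sum_s\E_{s-1}Z_{j,s}$ satisfies $-b_v\le M_j-mf(A_j)\le b_u$. So $|M_j-mf(A_j)|\le V$ and $M_j\le m+V$. With $W$ as in Lemma~\ref{L:max},
\[
|Y_j-mf(A_j)|\le W+\lambda M_j+V\le W+\lambda m+2V.
\]
Take the maximum over $j$, take expectations, and divide by $m$.
\end{proof}

\begin{lemma}\label{L:greedy}
On any run in which every average computed by ETCG is within $\varepsilon$ of the value of the set played, $\R\le mnk+2kT\varepsilon$.
\end{lemma}
\begin{proof}
Exploration costs at most $mnk$, so assume that it ends before the horizon. Let $g_i=f(S^*)-f(S^{(i)})$ and $S=S^{(i-1)}$. By monotonicity and submodularity,
\[
g_{i-1}\le f(S\cup S^*)-f(S)\le\sum_{a\in S^*\setminus S}\big(f(S\cup\{a\})-f(S)\big)\le k\max_{a\notin S}\big(f(S\cup\{a\})-f(S)\big).
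\]
The gain of the arm selected in phase $i$ is within $2\varepsilon$ of this maximum. Thus $g_i\le(1-1/k)g_{i-1}+2\varepsilon$. Since $g_0\le f(S^*)$, it follows that $g_k\le f(S^*)/e+2k\varepsilon$. So each round after exploration costs at most $2k\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:general}]
If $mnk>T$ or $L>m$, the claim follows from $\R\le T$. Otherwise Lemma~\ref{L:block} applies, because the action of ETCG is constant on each of the first $N=nk$ blocks, including any that follow exploration. With $\lambda=\sqrt{L/m}$ it gives $\E\varepsilon\le2\sqrt{L/m}+2\E V/m$. Now take expectations in Lemma~\ref{L:greedy}. For \eqref{eq:master}, use $(T/n)^{2/3}\le m\le2(T/n)^{2/3}$.
\end{proof}

\begin{remark}
We do not use the intermediate bound \cite[Theorem 1]{PA}, but it also follows from Lemma~\ref{L:greedy}. Fix $r,d>0$. Let $\mathcal E'_d$ be the event that the average observation is within $2d/m$ of the average reward in every exploration block. By the Azuma--Hoeffding inequality, the average reward of block $j$ is farther than $r$ from $f(A_j)$ with probability at most $2e^{-2mr^2}$. Apply Lemma~\ref{L:greedy} with $\varepsilon=r+2d/m$ when $\mathcal E'_d$ holds and no such deviation occurs, and use $\R\le T$ otherwise. This gives
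\[
\E\R\le mnk+2kTr+4kTd/m+2nkTe^{-2mr^2}+T\big(1-\mathbb P(\mathcal E'_d)\big).
\]
\end{remark}

\section{Weaker Forms of Independence}\label{A:weak}

Theorems~\ref{T:general} and~\ref{T:main} do not depend on this appendix.

\begin{lemma}\label{L:weak}
Under \eqref{eq:weak}, $\E V\le N\nu$. If the delays are also mutually independent, then $\E V\le4\nu+6L$.
\end{lemma}
\begin{proof}
By \eqref{eq:weak}, $\E b_t\le\nu$ for every $t$. Bounding the maximum in \eqref{eq:V} by a sum proves the first claim.

For the second, apply Lemma~\ref{L:max} to the sums $C_j=\sum_{s\le jm}\Delta_s(>jm-s)$, where $1\le j\le N$ and $jm\le T$. In the filtration generated by the delays, $M_j=\E C_j\le\nu$, and $\lambda=1$ gives $\E\max_jC_j\le2\nu+L$. In the filtration $(\cH_s)$, $M_j=b_{jm}$, and $\lambda=1/2$ gives $\E\max_j(b_{jm}/2-C_j)\le2L$. Adding the two bounds yields $\E V/2\le2\nu+3L$.
\end{proof}

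\begin{example}[Pairwise independence does not imply \eqref{eq:ind}]\label{X:pair}
Let $q\ge4$ be a power of $4$. Take $k=1$, $n=q^3$ and $T=q^{9/2}$, so that $m=q$. The first arm tested has value $1$ and all others have value $3/5$. Let $f(S)$ be the largest value in $S$, with $f(\emptyset)=0$, and let the rewards be deterministic.

We use the standard affine construction of pairwise independent variables (see, e.g., \cite{Jof}). Label the rounds of each block by the elements $z$ of the field $\mathbb F_q$, and draw $(a,c)$ uniformly from $\mathbb F_q^2$, independently for each block. Delay the reward of round $z$ by exactly $q$ rounds if $az+c=0$, and deliver it at once otherwise. These delays are pairwise independent and identically distributed, with $\nu=1$.

Call a block \emph{late} if $a=c=0$, which has probability $q^{-2}$. A late block passes all its reward to the next block, and any other block passes on at most one reward. If block $2j-1$ is late and block $2j$ is not, the average observed for arm $2j$ is at least $\frac35(2q-1)/q>1$. The average for the first arm is at most $1$. Hence ETCG commits to an arm of value $3/5$ with probability at least
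\[
1-\big(1-q^{-2}(1-q^{-2})\big)^{q^3/2},
\]
which tends to $1$ as $q\to\infty$. Exploration lasts $q^4=o(T)$ rounds, so $\E\R=(2/5-1/e+o(1))\,T$, and $2/5>1/e$. The bound \eqref{eq:ind}, however, is $O(q^4\log q)=o(T)$.
\end{example}

\end{document}
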